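# CONVEXITY OF FEASIBLE SETS IN STATIONARY FLOW NETWORKS OF ARBITRARY TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of feasible loads of a stationary flow network with one entry, in which every other node is an exit and the pressures obey box constraints. The loss along a pipe is a power of the flow with exponent greater than one. Gugat, Schultz and Schuster gave a sufficient condition for convexity on paths. We prove two necessary and sufficient criteria for arbitrary connected graphs.

For uniform pressure bounds and given friction coefficients, the set is convex exactly when every 2-connected block lies at an end of the network and is a ring, a balanced Wheatstone bridge fed at a node of degree two, or a complete graph with friction coefficients of product form. For node-dependent bounds, we determine when the set is convex for all friction coefficients. Here necessity assumes that no pressure is fixed and that a strictly positive load is feasible for some coefficients. Compressors with fixed ratios on cut edges reduce to the passive case.

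*Key words and phrases.* Gas networks, feasible loads, convexity, meshed networks, spheric-radial decomposition.

## 1. Introduction and motivation

In this paper we ask which stationary gas networks have a convex set $M$ of feasible loads.

The question arises in optimization with probabilistic constraints [9]. For a load $\xi\sim\mathcal N(\mu,LL^T)$, the spheric-radial decomposition (see [5]) gives
$$\mathbb P(\xi\in M)=\int_{\mathbb S^{n-1}}\mu_\chi\{r\ge0\mid \mu+rLv\in M\}\,d\mu_\eta(v),$$
where $\mu_\chi$ is the $\chi$-distribution with $n$ degrees of freedom and $\mu_\eta$ is uniform on the sphere. If $M$ is convex, the set in the integrand is an interval for every mean $\mu$.

An algebraic description of $M$ is given in [5] and extended to trees with compressors in [7]. Schewe, Schmidt and Thürauf [10] study convexity and star-shapedness for several flow models and show that convexity fails in general. The closest earlier work is that of Gugat, Schultz and Schuster [6]. Their Theorem 3.4 states that $M$ is convex, whatever the friction coefficients, if the graph is a path starting at the entry and all pressure intervals have a common point. For trees they prove star-shapedness, and for cycles they refer to a nonconvex example in [5]. Related questions for electric power flow, which obeys different equations, are treated in [4, 12].

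We obtain exact criteria for all connected graphs in the single-entry model.

- **Theorem 3.6** treats uniform bounds and *given* friction coefficients. It lists all networks with convex $M$. The list contains all trees and rings, and also complete graphs of every size with suitable coefficients. Corollary 3.7 allows different lower bounds in 2-connected networks.
- **Theorem 4.6** treats node-dependent bounds. It gives a combinatorial condition that implies convexity for *all* friction coefficients. The condition is also necessary if no pressure is fixed and a strictly positive load is feasible for some coefficients. It contains [6, Theorem 3.4] and is strictly more general even on paths.
- **Corollary 4.7** covers compressors on cut edges. Example 3 shows that the compressor result [6, Theorem 3.7] needs a correction.

Section 2 introduces the model. Sections 3 and 4 treat uniform and general bounds, respectively.

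## 2. Mathematical modeling

### 2.1. Model description

Let $G=(V^+,E)$ be a finite connected simple graph. Node $0$ is the entry, and the $n\ge1$ nodes of $V=V^+\setminus\{0\}$ are exits. We write $x_v=p_v^2$ for the squared pressure and impose finite bounds $l_v\le x_v\le u_v$, where $l_v\le u_v$. The flow $q_{vw}$ from $v$ to $w$ satisfies
$$x_v-x_w=\phi_{vw}\,q_{vw}|q_{vw}|^{\alpha-1},\qquad \phi_{vw}=\phi_{wv}>0,$$
with a fixed $\alpha>1$. The Weymouth equation used in [6] is the case $\alpha=2$.

Put $\sigma(t)=\operatorname{sgn}(t)|t|^{1/\alpha}$ and $c_{vw}=\phi_{vw}^{-1/\alpha}$, with $c_{vw}=0$ for nonadjacent nodes. The load at $v$ is
$$B_v(x)=\sum_w c_{vw}\,\sigma(x_w-x_v).$$
With $B=(B_v)_{v\in V}$, the set of feasible loads is
$$M=\{B(x)\mid l\le x\le u\}\cap\mathbb R^n_{\ge0}.$$
Inequalities between vectors, including strict ones, are componentwise.

**Definition 2.1.**

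(i) We write $v\preceq w$ if every path from $0$ to $w$ contains $v$, and $v\prec w$ if also $v\ne w$. In a tree this is the ancestor relation.

(ii) A *mesh* is a block (maximal 2-connected subgraph) $K$ with at least three nodes. Its *inlet* is the node $r\in K$ with $r\preceq v$ for all $v\in K$. The mesh is *terminal* if no node of $K-r$ has a neighbor outside $K$.

(iii) A mesh $K$ with inlet $r$ is

- a *ring* if it is a cycle;
- a *balanced diamond* if it has four nodes $r,m,t,z$, contains all edges except $rz$, and $\phi_{rm}\phi_{tz}=\phi_{rt}\phi_{mz}$;
- a *product mesh* if it is complete and $\phi_{vw}=\rho_v\rho_w$ for some positive numbers $\rho_v$.

(iv) Adjacent nodes $m,t$ of a mesh $K$ are *twins* if there is $\mu>0$ with $c_{tw}=\mu c_{mw}$ for all $w\in K\setminus\{m,t\}$.

We use the basic facts on blocks and Menger's theorem [3, Chapter 3]. In particular, in a 2-connected graph any node and any edge lie on a common cycle, and any two distinct nodes are joined by a path through any prescribed edge.

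### 2.2. Model characterization

The following facts are standard; see [1] for existence and uniqueness.

**Lemma 2.2.** *Let $\emptyset\ne D\subseteq V^+$.*

(i) *The values of $x$ on $D$ and the loads $b_v=B_v(x)$ for $v\notin D$ can be prescribed arbitrarily and determine $x$. The solution is continuous in these data. It is also continuous in $c\ge0$, as long as the edges with $c>0$ connect all nodes.*

(ii) *Suppose the loads vanish on a component $H$ of $G-D$. Then the values of $x$ on $H$ lie between the minimum and the maximum of $x$ on the neighbors of $H$, strictly so unless these two coincide.*

(iii) *If $B(x)\ge0$ and $v\preceq w$, then $x_v\ge x_w$. If $B(x)>0$, every exit has a neighbor with a strictly larger value of $x$.*

*Proof.* The solution in (i) is the minimizer of the strictly convex function
$$\frac{\alpha}{\alpha+1}\sum_{vw\in E}c_{vw}|x_v-x_w|^{1+1/\alpha}+\sum_{v\notin D}b_vx_v,$$
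which is coercive locally uniformly in the data. For (ii), a node with zero load is a local extremum only if all its neighbors have the same value. For (iii), if the set $\{w\succ v\mid x_w>x_v\}$ were nonempty, all edges leaving it would carry flow outwards, so its total load would be negative. The last claim follows from the formula for $B_v$. □

Take $D=\{0\}$ and let $g_v(b)=x_0-x_v$ be the loss up to node $v$. The map $b\mapsto(g_v(b))_{v\in V}$ is a homeomorphism of $\mathbb R^n$, positively homogeneous of degree $\alpha$. As in [5], eliminating $x_0$ gives
$$M=\{b\ge0\mid g_j(b)-g_i(b)\le u_i-l_j\ \text{ for all } i,j\in V^+\}.\tag{1}$$
If $l<u$, an active inequality in (1) can be violated by an arbitrarily small change of $b$. Hence
$$\operatorname{int}M=\{b>0\mid\text{all inequalities in (1) are strict}\}=\{B(x)\mid l<x<u,\ B(x)>0\}.\tag{2}$$

For $h\in\mathbb R^{V^+}$ we define
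$$\Phi_h(x)=\sum_{vw\in E}c_{vw}(h_v-h_w)\,\sigma(x_v-x_w)=\sum_{v\in V}(h_0-h_v)B_v(x).\tag{3}$$
Thus the nonzero linear functionals of the load correspond to the nonconstant $h$.

## 3. Convexity of the feasible set for uniform pressure bounds

We first prove that the three types of meshes have convex loss functions, and then derive necessary conditions.

For a terminal mesh $K$ with inlet $r$, put
$$N_K(b)=\max_{v\in K}\big(g_v(b)-g_r(b)\big)^{1/\alpha},\qquad b\ge0 .$$
This function depends only on the loads in $K-r$. It is continuous and positively homogeneous of degree one, so it is convex if and only if $\{N_K\le1\}$ is convex.

In the next two lemmas we regard $K$ as a network with entry $r$. The first lemma uses the familiar exchange argument for monotonicity of maximizers (cf. [11]).

**Lemma 3.1.** *Let $x$ maximize $\Phi_h$ on $[0,1]^K$. If $m,t$ are twins and $h_m>h_t$, then $x_m\ge x_t$.*

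*Proof.* Put $\gamma_w=c_{mw}$ for $w\ne m$ and $\gamma_m=c_{mt}/\mu$. Then $c_{tw}=\mu\gamma_w$ for all $w\ne t$. Define
$$S(s)=\sum_w\gamma_w\sigma(s-x_w),\qquad R(s)=\sum_w\gamma_wh_w\sigma(s-x_w).$$
For $v\in\{m,t\}$, replacing the coordinate $x_v$ by $s$ turns $\Phi_h$ into a constant plus a positive multiple of $h_vS(s)-R(s)$. Therefore
$$h_mS(x_m)-R(x_m)\ge h_mS(x_t)-R(x_t),\qquad h_tS(x_t)-R(x_t)\ge h_tS(x_m)-R(x_m).$$
Adding gives $(h_m-h_t)(S(x_m)-S(x_t))\ge0$, and $S$ is strictly increasing. □

**Lemma 3.2.** *If $K$ is a ring, a product mesh or a balanced diamond, then $N_K$ is convex.*

*Proof.* **Rings.** Number the nodes $r=v_0,v_1,\dots,v_k,v_{k+1}=r$. If $s$ is the flow on the first edge, the flow from $v_{a-1}$ to $v_a$ is $q_a=s-b_{v_1}-\dots-b_{v_{a-1}}$. The functions
$$D_\pm(s,b)=\sum_{a=1}^{k+1}\phi_{v_{a-1}v_a}\max\{\pm q_a,0\}^\alpha$$
are jointly convex. In the variable $s$, the function $D_+$ is nondecreasing and $D_-$ is nonincreasing. At the physical value of $s$ they are equal. Since $q_1\ge\dots\ge q_{k+1}$, the pressure first falls and then rises around the ring, so this common value is $N_K^\alpha$. Hence $N_K^\alpha=\min_s\max\{D_+,D_-\}$, which is convex in $b$. Thus $\{N_K\le1\}$ is convex.

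For the other two cases, let
$$X_h=\{x\in[0,1]^K\mid (h_v-h_w)(x_v-x_w)\ge0\text{ on all edges }vw\}.$$
This set is convex, and on it $\Phi_h=\sum c_{vw}|h_v-h_w||x_v-x_w|^{1/\alpha}$ is concave.

**Product meshes.** Let $Z=B([0,1]^K)$, so that $\{N_K\le1\}$ is the nonnegative part of $Z$. Let $h$ be nonconstant. Any two nodes are twins, so all maximizers of $\Phi_h$ on the cube lie in $X_h$ by Lemma 3.1. By strict concavity of $s^{1/\alpha}$, they have the same differences on all edges with $h_v\neq h_w$. These edges connect all nodes, so all maximizers give the same load.

Thus every nonzero linear functional has exactly one maximizer on the compact set $Z$. Every boundary point of $\operatorname{conv}Z$ maximizes such a functional and therefore belongs to $Z$. By homogeneity, $Z$ is star-shaped with respect to $0$. It follows that $Z=\operatorname{conv}Z$.

**Balanced diamonds.** The loads $b>0$ with pairwise distinct pressures are dense in the orthant. Take one and scale it so that $N_K(b)=1$. Then $b=B(x)$ with $x_r=1$ and $\min x=0$. By symmetry assume $x_m>x_t$. Lemma 2.2(iii) gives $x_m>x_z$, so the minimum is attained at a node $j\in\{z,t\}$.

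Put $\kappa_{vw}=c_{vw}\sigma'(x_v-x_w)$ on the edges, and let $h$ solve
$$h_r=1,\qquad h_j=0,\qquad \sum_w\kappa_{vw}(h_v-h_w)=0\quad(v\ne r,j).$$
The two remaining values of $h$ lie in $(0,1)$. Let $y\in[0,1]^K$ satisfy $y_r=1$ and $B(y)\ge0$. We show in both cases that $x\in X_h$ and $\Phi_h(y)\le\max_{X_h}\Phi_h$.

*Case $j=z$.* Solving the two linear equations shows that $h_m-h_t$ has the sign of $\kappa_{rm}\kappa_{tz}-\kappa_{rt}\kappa_{mz}$. This is positive, because $c_{rm}c_{tz}=c_{rt}c_{mz}$, $x_m>x_t$, and $\sigma'$ is strictly decreasing on $(0,\infty)$. So $h_r>h_m>h_t>h_z$ and $x\in X_h$. A maximizer of $\Phi_h$ on the cube equals $1$ at $r$ and $0$ at $z$. Since $m,t$ are twins, it lies in $X_h$ by Lemma 3.1.

*Case $j=t$.* Now $h_z$ is a weighted mean of $h_m$ and $h_t$, so $h_r>h_m>h_z>h_t$ and $x\in X_h$. Replace $y_t$ by $0$ and $y_z$ by $\min\{y_z,y_m\}$. The new vector lies in $X_h$, and no term of $\Phi_h$ decreases. This is clear if $y_z\le y_m$. If $y_z>y_m$, then $B_z(y)\ge0$ forces $y_t>y_z$, so the terms of the edges $mz$ and $zt$ were negative before the change and are nonnegative after it.

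In both cases the derivative $\partial_v\Phi_h(x)=\sum_w\kappa_{vw}(h_v-h_w)$ is positive for $v=r$, negative for $v=j$, and zero otherwise. By concavity, $x$ maximizes $\Phi_h$ on $X_h$. Hence $\Phi_h(y)\le\Phi_h(x)$, and $\Phi_h(x)>0$. By (3) and homogeneity, $N_K$ has a linear minorant that is exact at $b$. A continuous function with exact linear minorants at a dense set of points is convex. □

We turn to necessary conditions. For $i\ne j$, an *$(i,j)$-state* is a vector $x$ with
$$B(x)>0,\qquad x_i=u_i,\qquad x_j=l_j,\qquad l_v<x_v<u_v\quad(v\ne i,j).$$
A *tie* is an edge $vw$ with $x_v=x_w$.

**Lemma 3.3.** *Let $l<u$ and let $\operatorname{int}M$ be convex. Let $x$ be an $(i,j)$-state with no tie, or with a single tie $mt$, where $m\notin\{i,j\}$. Then there is $h$ with $h_i>h_j$, and with $h_m=h_t$ if there is a tie, such that*
$$J_{vw}=c_{vw}\sigma'(x_v-x_w)(h_v-h_w)\qquad(J=0\text{ on the tie})$$
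*is a flow of positive value from $i$ to $j$. If there is no tie, then*
$$\sum_{vw\in E}\frac{J_{vw}}{x_v-x_w}(\xi_v-\xi_w)^2\ge0\qquad\text{whenever }\xi_i=\xi_j=0.\tag{4}$$

*Proof.* By (2), $B(x)$ is a boundary point of $\operatorname{int}M$, and $B$ maps all nearby points of the box $[l,u]$ into the closure of $\operatorname{int}M$. A supporting hyperplane yields a nonconstant $h$ such that $x$ is a local maximizer of $\Phi_h$ on the box.

If $mt$ is a tie, adding $\varepsilon$ to $x_m$ changes $\Phi_h$ by $c_{mt}(h_m-h_t)\sigma(\varepsilon)+O(\varepsilon)$. Both signs of $\varepsilon$ are allowed and $\alpha>1$, so $h_m=h_t$.

Thus $\Phi_h$ is smooth near $x$, with $\partial_v\Phi_h(x)=\sum_wJ_{vw}$. This derivative vanishes for $v\ne i,j$ and is nonnegative for $v=i$. Summation by parts gives
$$(h_i-h_j)\,\partial_i\Phi_h(x)=\sum_{vw\in E}J_{vw}(h_v-h_w)>0,$$
so both factors on the left are positive. Finally, (4) is the second-order condition for a maximum, because $\sigma''(s)=-(1-1/\alpha)\sigma'(s)/s$. □

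The next lemma shows that a tie forces algebraic relations between the friction coefficients.

**Lemma 3.4.** *Let $l_v=0$ and $u_v=1$ at all nodes, and let $M$ be convex. Let $mt$ be an edge between exits, and let $j$ be a third exit such that $G-j$ is connected. Suppose that $m$ can be reached from $0$ in $G-\{t,j\}$, and that $t$ can be reached from $0$ in $G-\{m,j\}$.*

*If $G-\{m,t\}$ contains two disjoint paths, possibly single nodes, from $0$ to $w$ and from $w'$ to $j$, then*
$$c_{mw}c_{tw'}=c_{tw}c_{mw'}.\tag{5}$$

*Proof.* **Step 1: a state with a tie.** Prescribe $x_0=1$, $x_j=0$, $x_m=x_t=\varepsilon$, and the load $\delta$ at all other nodes.

For $\varepsilon=\delta=0$, Lemma 2.2(ii) shows that $x\ge0$. By the reachability assumptions, it also shows that $m$ and $t$ each have a neighbor with positive value. So $B_m,B_t>0$. Fix a small $\varepsilon>0$ that preserves these inequalities. Since $G-j$ is connected, now $x_v>0$ for all $v\ne j$, and hence $B_j>0$.

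All this persists for small $\delta>0$. Then $B(x)>0$, and Lemma 2.2(iii) gives $x_v<1$ at all exits. So $x$ is a $(0,j)$-state. After a small perturbation, $mt$ is its only tie.

**Step 2: an identity.** Contract $mt$ to a node $z$. This gives a simple graph $G'$ with $c_{zv}=c_{mv}+c_{tv}$. For each neighbor $v$ of $z$ put
$$\theta_v=\frac{c_{mv}}{c_{mv}+c_{tv}}.$$
The $(0,j)$-states whose only tie is $mt$ form a nonempty open subset of the functions on $G'$ with $x_0=1$ and $x_j=0$.

For each such state, the flow $J$ from Lemma 3.3 induces an electrical current from $0$ to $j$ in $G'$, with conductances $\kappa_{ab}=c_{ab}\sigma'(x_a-x_b)$. Conservation of $J$ at $m$ reads $\sum_v\theta_vJ_{zv}=0$.

By Kirchhoff's formula [2, Section II.1], this current is a positive multiple of $\sum_T\big(\prod_{e\in T}\kappa_e\big)J^T$. Here $T$ runs over the spanning trees of $G'$, and $J^T$ is the unit flow along the path from $0$ to $j$ in $T$. Consequently
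$$\sum_TA_T\prod_{ab\in T}|x_a-x_b|^{1/\alpha-1}=0,\qquad A_T=\Big(\prod_{e\in T}c_e\Big)\sum_v\theta_vJ^T_{zv}.\tag{6}$$
This identity is preserved when $x$ is shifted or multiplied by a positive number. It therefore holds on an open set of all functions $x$ on $G'$.

**Step 3: all $A_T$ vanish.** The linear forms $x_a-x_b$ of distinct edges are not proportional. On a generic line through our open set, with parameter $s$, they vanish at distinct values $s_e$. On an interval of this line, (6) becomes
$$\sum_TA'_T\prod_{e\in T}(s-s_e)^{1/\alpha-1}=0,$$
with fixed branches of the powers and with $A'_T$ a nonzero multiple of $A_T$.

Continue this identity analytically once around $s_e$ in the complex plane. The terms with $e\notin T$ are unchanged. The terms with $e\in T$ are multiplied by a common factor different from $1$, since $1/\alpha$ is not an integer. Hence the two partial sums vanish separately. Repeating this for all edges isolates each tree and gives $A_T=0$.

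Equation (5) is trivial unless both $w$ and $w'$ are adjacent to $z$. In that case, extend the path $0\cdots w\,z\,w'\cdots j$ to a spanning tree $T$. Then $A_T=0$ says that $\theta_w=\theta_{w'}$, which is (5). □

**Lemma 3.5.** *Let $l_v=0$ and $u_v=1$ at all nodes, and let $M$ be convex. Let $K$ be a terminal mesh with inlet $r$. If an edge $mt$ of $K-r$ lies on a cycle $C$ through $r$ that omits a node of $K$, then $m$ and $t$ are twins.*

*Proof.* Lemma 3.4 applies with every $j\in K\setminus C$. Let $H=K-\{m,t\}$, let $W$ be the set of nodes of $H$ adjacent to $m$ or $t$, and define $\theta$ on $W$ as above. Both $m$ and $t$ have a neighbor in $H$, so it suffices to show that $\theta$ is constant.

Suppose $H$ is disconnected, and let $H_0$ be the component of $r$. It contains the path $C-\{m,t\}$. So every $w'\in W\setminus H_0$ can serve as $j$, and (5) gives $\theta_w=\theta_{w'}$ for all $w\in W\cap H_0$. Both sets are nonempty, so $\theta$ is constant.

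Suppose $H$ is connected and $\theta$ is not constant. Split $W$ into nonempty sets $W_1,W_2$ on which $\theta$ takes no common value. Add to $H$ two adjacent nodes $z_1,z_2$, and join $z_a$ to all nodes of $W_a$.

The new graph is 2-connected. Deleting $z_1$ or $z_2$ leaves it connected because $H$ is connected. Deleting $v\in H$ leaves it connected because contracting $z_1z_2$ then gives the same graph as contracting $mt$ in $K-v$.

Fix $j\in K\setminus C$, and take a path from $r$ to $j$ through the edge $z_1z_2$. Its two parts in $H$, together with a path from $0$ to $r$, give paths as in Lemma 3.4. Thus $\theta$ takes the same value at a node of $W_1$ and a node of $W_2$, a contradiction. □

We can now state the first convexity theorem.

**Theorem 3.6.** *Let $G$ be any connected graph, and fix the friction coefficients. Suppose that $l_v=\lambda<u_0\le u_v$ for all exits $v$, with $l_0\le u_0$ arbitrary. Then $M$ is convex if and only if every mesh is terminal and is a ring, a balanced diamond or a product mesh.*

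*Proof.* By (1) and Lemma 2.2(iii), $M=\{b\ge0\mid\max_vg_v(b)\le u_0-\lambda\}$. By homogeneity we may assume that the bounds are $[0,1]$ at all nodes.

**Sufficiency.** The flow $q_e(b)$ on a cut edge $e$, directed away from $0$, is a sum of loads. If $v$ is joined to $0$ by a path of cut edges, then $g_v=\sum\phi_eq_e^\alpha$, summed over this path, is convex. All other nodes lie in terminal meshes $K$ whose inlets $r$ are of this kind. There $\max_{v\in K}g_v=g_r+N_K^\alpha$ is convex by Lemma 3.2.

**Necessity, Part I: every mesh is terminal.** Let $K$ be a mesh with inlet $r$, and suppose $t\in K-r$ has a neighbor outside $K$. Then there are nodes $j\succ t$. Choose a $\preceq$-maximal one, so that $G-j$ is connected. Let $m\in K-r$ be adjacent to $t$.

Since $K$ is 2-connected, there is a path from $0$ to $m$ avoiding $t$, and a path from $0$ to $t$ avoiding $m$. Neither contains $j$. Let $w$ precede $m$ on the first path, and let $w'$ follow $t$ on a path from $t$ to $j$. The node $t$ separates $w'$ from $0$ and from $m$. So Lemma 3.4 applies with $c_{mw'}=0$ and $c_{mw}c_{tw'}>0$. This contradicts (5).

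**Part II: all edges of $K-r$ join twins.** Twins have the same closed neighborhood, and $K-r$ is connected. Hence $K$ is complete. For distinct $m,t,w\in K-r$ we have $c_{mw}/c_{mr}=c_{tw}/c_{tr}$. So $c_{mw}/(c_{mr}c_{wr})$ takes the same value on adjacent edges of $K-r$, and is therefore a constant $\nu$. With $a_v=\sqrt\nu\,c_{vr}$ for $v\neq r$ and $a_r=1/\sqrt\nu$, we get $c_{vw}=a_va_w$ on all edges. Thus $K$ is a product mesh.

**Part III: some edge $mt$ of $K-r$ does not join twins.** Let $C$ be a cycle through $r$ and $mt$. It consists of this edge and paths $P$ from $r$ to $m$ and $Q$ from $r$ to $t$. By Lemma 3.5, every such cycle contains all nodes of $K$. So no chord of $C$ has both ends on $P$ or both ends on $Q$. If there is no chord, $K$ is a ring.

Otherwise let $aa'$ be a chord, with $a\in P-r$ and $a'\in Q-r$. It closes a cycle through $r$ that omits $m$ or $t$, so $a$ and $a'$ are twins. Hence the predecessor of $a$ on $P$ is adjacent to $a'$. If this predecessor is not $r$, we have another chord and repeat the argument. It follows that $r$ is adjacent to $a'$, so $a'$ is the neighbor of $r$ on $Q$. Symmetrically, $a$ is the neighbor of $r$ on $P$. Thus $aa'$ is the only chord.

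The neighbor $z\ne r$ of $a$ on $C$ is adjacent to the twin $a'$, necessarily by an edge of $C$. So $C$ has the four nodes $r,a,z,a'$, and the twin relation says that $K$ is a balanced diamond. □

In 2-connected networks the assumption on the lower bounds can be removed.

**Corollary 3.7.** *Let $G$ be 2-connected, fix the friction coefficients, and let $l_v<u_0\le u_v$ for all exits. Then $M$ is convex if and only if all exits have the same lower bound and $G$ is a ring, a balanced diamond or a product mesh.*

*Proof.* The set $M$ does not depend on $l_0$, so assume $l_0<u_0$. Let $M$ be convex, and let $A$ be the set of exits with the largest lower bound $\lambda$. By Theorem 3.6 it suffices to exclude $A\ne V$.

If $A\ne V$, there are edges $mj$ with $m\in V\setminus A$ and $j\in A$. Choose one for which the component $R$ of $0$ in $G-\{m,j\}$ is largest. Every component of this graph is adjacent to both $m$ and $j$. If another component $H$ met $A$, a path from $m$ into $H$ would contain an edge of the same kind whose component of $0$ contains $R\cup\{j\}$. Hence $A\subseteq R\cup\{j\}$.

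Prescribe $x_0=u_0$, $x_m=x_j=\lambda$, and the load $\delta$ elsewhere. For $\delta=0$ we have $x>\lambda$ on $R$, $x=\lambda$ off $R$, and $B_m,B_j>0$. For small $\delta>0$ we therefore obtain a $(0,j)$-state, which we perturb so that $mj$ is its only tie.

Lemma 3.3 gives $h_m=h_j<h_0$. Give the tie any positive conductance. Then $h$ is harmonic outside $\{0,j\}$. Since $G-j$ is connected, the strong maximum principle yields $h_m>h_j$, a contradiction. □

**Example 1.** Let all nodes have the same pressure interval, of positive length. A triangle has a convex feasible set for every $\phi$. If one further pipe is attached to one of its exits, the set is nonconvex for every $\phi$. The complete graph on $\{0,1,2,3\}$ has a convex feasible set exactly when $\phi_{01}\phi_{23}=\phi_{02}\phi_{13}=\phi_{03}\phi_{12}$.

## 4. Convexity of the feasible set for general pressure bounds

We now look for conditions that, like those in [6], involve only the graph and the bounds.

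**Definition 4.1.** A node $i$ is *upper-critical* if $u_i<u_a$ for all $a\prec i$. A node $j$ is *lower-critical* if $l_j>l_d$ for all $d\succ j$. We consider the following conditions.

**(C1)** Every mesh is a terminal ring. Its nodes other than the inlet have a common lower bound, and none of them is upper-critical.

**(C2)** Let $i$ be an upper-critical exit, and let $k$ be its predecessor on the path from $0$, which is unique by (C1). Then every lower-critical node $j$ with $i\not\preceq j$ satisfies
$$\big(j\prec i\ \text{ and }\ l_j\le u_i\big)\qquad\text{or}\qquad\big(k\preceq j\ \text{ and }\ l_j\ge u_i\big).$$

In the following four lemmas we assume $l<u$. A graph has *property* (P) if $\operatorname{int}M$ is convex for all $\phi$. A spanning tree $T$ is *admissible* if some $x$ with $l<x<u$ decreases strictly along $T$ away from $0$.

**Lemma 4.2.** *Property* (P) *passes to connected spanning subgraphs.*

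*Proof.* Let $M'$ be a feasible set of the subgraph. Let $M_\varepsilon$ be the feasible set of $G$ obtained by giving the other edges $c_e=\varepsilon$. By (2) and Lemma 2.2(i), two points of $\operatorname{int}M'$ lie in $\operatorname{int}M_\varepsilon$ for all small $\varepsilon$. So does the segment between them. Letting $\varepsilon\to0$ in (1) shows that the segment lies in $M'$. The set of all points on such segments is open, so it is contained in $\operatorname{int}M'$. □

**Lemma 4.3.** *Let $T$ be admissible. With respect to $T$, let $i$ be upper-critical, let $j\ne i$ be lower-critical, and assume $l_j>u_i$ if $j\prec i$. Then, for suitable $\phi$, the graph $G$ has an $(i,j)$-state that decreases strictly along $T$. If $G=T$ or $u_i\ne l_j$, it can be chosen without ties.*

*Proof.* Take $x$ as in the definition of admissibility. Order and distance refer to $T$, and $\varepsilon>0$ is small. First replace $x_v$ by $\max\{x_v,u_i+\varepsilon\operatorname{dist}(v,i)\}$ for $v\preceq i$. Then replace $x_v$ by $\min\{x_v,l_j-\varepsilon\operatorname{dist}(j,v)\}$ for $v\succeq j$.

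Both steps preserve strict decrease. By the assumptions, $x_i=u_i$, $x_j=l_j$, and all other values lie strictly within their bounds. A small perturbation removes all ties except possibly $ij$. This edge is not a tie if $G=T$ or $u_i\ne l_j$.

Choose $c_e$ on $T$ so that the flow on each edge equals the number of nodes beyond it. Then $T$ alone delivers the load $1$ to every exit. With sufficiently small $c_e>0$ on the other edges, $B(x)>0$. □

**Lemma 4.4.** *Let $\operatorname{int}M$ be convex, and let $x$ be an $(i,j)$-state without ties.*

(i) *If $G$ is a tree, then $x$ rises on at most one edge of the path from $i$ to $j$, and on none if $x_i>x_j$.*

(ii) *Let $G$ have exactly one cycle $C$, and let $s,t$ be the nodes of $C$ nearest to $i,j$, respectively. If $x_s>x_t$, then $x$ falls along both arcs from $s$ to $t$.*

*Proof.* Let $w_0,\dots,w_k$ be the path in (i) or one of the arcs in (ii). The flow $J$ of Lemma 3.3 has a constant positive value along it. In (ii), this holds because the flows on the two arcs both have the sign of $h_s-h_t$, and their sum is positive.

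In (4), take $\xi$ constant on each inner node $w_a$ together with the trees attached to it, and zero elsewhere. With $d_a=x_{w_{a-1}}-x_{w_a}$ we obtain
$$\sum_{a=1}^k\frac{\eta_a^2}{d_a}\ge0\qquad\text{whenever }\sum_{a=1}^k\eta_a=0.$$
If two of the $d_a$ are negative, the values $\eta=1,-1$ at these two indices give a contradiction.

Suppose exactly one is negative, say $d_p=-D$, and $x_{w_0}>x_{w_k}$. Then the others have a sum $S>D$. Taking $\eta_p=-S$ and $\eta_a=d_a$ for $a\ne p$ gives the value $S-S^2/D<0$, again a contradiction. □

**Lemma 4.5.** *Let $G$ have exactly one cycle $C$, with inlet $r$. Suppose that $G$ has property* (P) *and an admissible tree. Then* (C1) *holds, and every spanning tree of $G$ is admissible.*

*Proof.* Call $x$ *descending* if $l<x<u$, its values are distinct, and every exit has a higher neighbor. Such a vector exists by assumption. Joining each exit to a higher neighbor gives a spanning tree. Hence $x$ decreases away from $0$ on all cut edges, and along both arcs of $C$ from $r$ to a node $z\ne r$. We call $z$ the *bottom*.

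Let $t\in C\setminus\{r,z\}$. Delete the edge of $C$ at $z$ that is not on the arc from $r$ through $t$ to $z$. This gives an admissible tree $T_t$ in which $r\prec t\prec z$.

No lower-critical node $j$ of $T_t$ has $t$ as its nearest node on $C$. Otherwise Lemma 4.3 would give a $(0,j)$-state $y$ without ties and with $y_r>y_t>y_z$. This contradicts Lemma 4.4(ii) on the arc from $r$ through $z$ to $t$.

Leaves are lower-critical, so no tree is attached to $t$. Moreover $t$ itself is not lower-critical in $T_t$. Induction along the arc, starting next to $z$, gives
$$l_t\le\max_{d\succeq z}l_d<x_z.\tag{7}$$

If $t$ is adjacent to $z$, then by (7) we may lower $x_t$ to a value just below $x_z$. The new vector is descending, because $z$ keeps its other neighbor on $C$ as a higher neighbor. Its bottom is $t$. Thus every node of $C-r$ is the bottom of some descending vector.

Since $C-r$ has at least two nodes, each of them also occurs in the role of $t$. So all have degree two, and (7) shows that they have a common lower bound $\lambda$. We can now give them values just above $\lambda$ in any order. Hence every spanning tree is admissible.

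Finally, number the cycle $r,v_1,\dots,v_k,r$, and suppose that some $v_a$ is upper-critical. Let $p$ be the first index at which $u_{v_p}$ is minimal. Reversing the numbering if necessary, we may assume $p<k$. In the tree $G-v_kr$, the node $v_p$ is upper-critical and the leaf $v_k$ is lower-critical. Lemma 4.3 gives a $(v_p,v_k)$-state $y$ without ties and with $y_r>y_{v_p}>y_{v_k}$. This contradicts Lemma 4.4(ii) on the arc through $r$. □

These lemmas lead to the second convexity theorem.

**Theorem 4.6.** *Let $G$ be any connected graph.*

(a) *If* (C1) *and* (C2) *hold, then $M$ is convex for all friction coefficients.*

(b) *Suppose that $l<u$ and that $M$ contains a strictly positive load for at least one choice of friction coefficients. If $M$ is convex for all friction coefficients, then* (C1) *and* (C2) *hold.*

*Proof.* **(a)** By Lemma 2.2(iii), $g$ is nondecreasing along $\preceq$. If $i$ is not upper-critical, then $u_a+g_a\le u_i+g_i$ for some $a\prec i$. Similarly, if $j$ is not lower-critical, then $l_d+g_d\ge l_j+g_j$ for some $d\succ j$. So in (1) we need only upper-critical $i$ and lower-critical $j$.

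By a *ring node* we mean a node of a ring other than its inlet. By (C1), no upper-critical node is a ring node. The ring nodes of one ring are all lower-critical and have the same lower bound, so we combine their constraints.

For $a\preceq j$, with $a$ not a ring node, define
$$F_{aj}=\begin{cases}\max_{v\in K}(g_v-g_a)^{1/\alpha}&\text{if $j$ is a ring node of }K,\\ (g_j-g_a)^{1/\alpha}&\text{otherwise.}\end{cases}$$
This is the $\ell^\alpha$-norm of a vector of nonnegative convex functions. Its entries are $\phi_e^{1/\alpha}q_e(b)$ for the cut edges between $a$ and $j$, and $N_K(b)$ in the first case. So $F_{aj}$ is convex.

By (C2), each remaining constraint is of one of three types.

- If $i\preceq j$, it reads $F_{ij}^\alpha\le u_i-l_j$, which defines a convex set.
- If $j\prec i$ and $l_j\le u_i$, it holds for every $b\ge0$.
- If $k\preceq j$ and $l_j\ge u_i$, we use $g_i=g_k+\phi_{ki}q_{ki}^\alpha$ and write it as
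$$\big((l_j-u_i)+F_{kj}(b)^\alpha\big)^{1/\alpha}\le\phi_{ki}^{1/\alpha}\,q_{ki}(b).$$
The left side is convex and the right side is linear.

Hence $M$ is convex.

**(b)** The graph has property (P). Take $x\in[l,u]$ with $B(x)>0$ for some $\phi$, and perturb it so that $l<x<u$. Joining each exit to a higher neighbor gives an admissible tree $T$.

*Proof of* (C1). Let $e\notin T$ be an edge of $G$. By Lemma 4.2, Lemma 4.5 applies to $T+e$. Let $C$ be its cycle and $r$ the inlet. We claim that the nodes of $C-r$ have degree two in $G$ as well.

Suppose that $v\in C-r$ lies on an edge $f=vw$ outside $C$. Then $f\notin T+e$. Let $v'\in C-r$ be a neighbor of $v$ on $C$. Delete from $T+e$ the edge of $C$ at $v'$ other than $vv'$. The resulting tree $T'$ is admissible by Lemma 4.5, and $v'$ is the only proper descendant of $v$ in it.

Since $G$ is simple, $w\ne v'$. So $v$ lies on the cycle of $T'+f$ and is not its inlet. But $v$ has degree three in $T'+f$, which contradicts Lemma 4.5 for this graph. The claim follows.

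Thus $C$ is a terminal ring of $G$. Every mesh contains an edge outside $T$, so every mesh arises in this way. The path from $0$ to $r$ then consists of cut edges. Therefore upper-criticality of the nodes of $C$ means the same in $G$ and in $T+e$. This proves (C1).

*Proof of* (C2). Delete from each ring one edge at its inlet. The resulting tree $T_0$ is admissible, because the ring nodes can be given values just above their common lower bound in any order. It has property (P) by Lemma 4.2.

Suppose that $(i,j)$ violates (C2). If $j$ is a ring node, replace it by the leaf of $T_0$ in the same ring. The pair still violates (C2). Now $i$ is upper-critical and $j$ is lower-critical in $T_0$. There are three cases:

1. $j\prec i$, $j\ne k$ and $l_j>u_i$;
2. $i$ and $j$ are incomparable and $k\not\preceq j$;
3. $i$ and $j$ are incomparable and $l_j<u_i$.

In each case Lemma 4.3 gives an $(i,j)$-state of the network $T_0$ that decreases strictly away from $0$. Along the path from $i$ to $j$ it rises on at least two edges in cases 1 and 2. In case 3 it rises on at least one edge, and $x_i>x_j$. All three contradict Lemma 4.4(i). □

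**Remark 1.** On the path $0,1,\dots,n$, the criterion says that there is no lower-critical $j$ and upper-critical $i\ge j+2$ with $l_j>u_i$. The hypothesis of [6, Theorem 3.4] is $l_j\le u_i$ for all pairs, so that theorem is a special case of (a). Some nondegeneracy assumption is needed in (b): if $l=u$, then $M$ has at most one point on every graph.

**Example 2.** On the path $0,1,2$, take $l=(6,1,1)$ and $u=(9,4,4)$. The intervals have no common point, but $M$ is convex for all $\phi$.

Next, join two exits directly to the entry, and take $l=(1,1,\lambda)$ and $u=(9,2,9)$ with $1\le\lambda<9$. Then $M$ is convex for all $\phi$ exactly when $\lambda\ge2$. For $\alpha=2$ the decisive constraint is $\phi_{02}b_2^2-\phi_{01}b_1^2\le2-\lambda$.

We finally allow some cut edges $vw$, with $v\prec w$, to be compressors. As in [6, 7], these impose $x_w=\gamma_{vw}x_v$ with a fixed $\gamma_{vw}>0$ and do not restrict the flow.

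Let $s_v$ be the product of the ratios of the compressors between $0$ and $v$. The *reduced network* is obtained in two steps. First divide $l_v$ and $u_v$ by $s_v$, and divide the coefficient $\phi_{vw}$ of each pipe by $s_v=s_w$. Then contract the compressors and intersect the intervals of merged nodes. If an intersection is empty, so is $M$.

**Corollary 4.7.** *Suppose all these intersections are nonempty. Then $M$ is convex if and only if the feasible set $\widetilde M$ of the reduced network is convex. In particular, Theorems 3.6 and 4.6 apply, with their hypotheses and conditions imposed on the reduced network.*

*Proof.* In the variables $x_v/s_v$, a compressor only requires equal values at its ends. Hence $M=\{b\ge0\mid\Lambda b\in\widetilde M\}$, where $\Lambda$ adds the loads of merged nodes and drops those merged with the entry. The map $\Lambda$ is linear and sends the nonnegative orthant onto the nonnegative orthant. So $\widetilde M=\Lambda M$, and each set is convex if the other is. □

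**Example 3.** The rescaling cannot be omitted. Let $\alpha=2$, and consider the path $0,1,2,3$ with a compressor of ratio $4$ from node $1$ to node $2$. Take
$$\phi_{01}=1,\qquad\phi_{23}=4,\qquad p^{\min}=(2,1,1,1),\qquad p^{\max}=(3,3,6,2).$$
All pressure intervals contain $2$, and $(p_2^{\max})^2\ge4\,(p_0^{\max})^2$. These are the hypotheses of [6, Theorem 3.7].

The loads $(\sqrt3,0,0)$ and $(0,0,\sqrt{3/2})$ are feasible, with $x=(4,1,4,4)$ and $x=(4,\tfrac52,10,4)$, respectively. At their midpoint $q_{01}^2+q_{23}^2<3$, so $x_0\ge4$ forces
$$x_3=4\,(x_0-q_{01}^2-q_{23}^2)>4.$$
Thus $M$ is not convex, and that theorem does not hold as printed. The reduced path has the intervals $[4,9]$, $[1,9]$, $[\tfrac14,1]$ and violates (C2). By Remark 1, a valid sufficient condition on paths is that the *rescaled* intervals have a common point.

## 5. Conclusion

For single-entry networks in which all other nodes are exits, we have settled two forms of the convexity question on arbitrary graphs. With uniform bounds and given friction coefficients, the meshes must be terminal and belong to one of three explicit families. With general nondegenerate bounds, convexity for all friction coefficients is equivalent to (C1) and (C2). These two conditions require only comparisons of pressure bounds, so they are easy to test before applying the spheric-radial decomposition. They play the role for convexity that the common-point hypothesis plays in [6] and, for constraint qualifications, in [8].

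The necessity statements use that the load of every exit may vary. If some loads are fixed at zero, the feasible set is a section of $M$, and our conditions remain sufficient. We do not classify networks with several entries or with compressors on cycles. Apart from Corollary 3.7, we also do not give an exact criterion for one given choice of friction coefficients combined with node-dependent bounds.

## References

[1] G. Birkhoff and J. B. Diaz, Non-linear network problems, *Quart. Appl. Math.*, **13** (1956), 431–443.

[2] B. Bollobás, *Modern Graph Theory*, Springer, New York, 1998.

[3] R. Diestel, *Graph Theory*, 5th edition, Springer, Berlin, 2017.

[4] A. Dymarsky and K. Turitsyn, Convexity of solvability set of power distribution networks, *IEEE Control Syst. Lett.*, **3** (2019), 222–227.

[5] C. Gotzes, H. Heitsch, R. Henrion and R. Schultz, On the quantification of nomination feasibility in stationary gas networks with random load, *Math. Methods Oper. Res.*, **84** (2016), 427–457.

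[6] M. Gugat, R. Schultz and M. Schuster, Convexity and starshapedness of feasible sets in stationary flow networks, *Netw. Heterog. Media*, **15** (2020), 171–195.

[7] M. Gugat and M. Schuster, Stationary gas networks with compressor control and random loads: Optimization with probabilistic constraints, *Math. Probl. Eng.*, **2018** (2018), Art. ID 7984079.

[8] H. Heitsch, On probabilistic capacity maximization in a stationary gas network, *Optimization*, **69** (2020), 575–604.

[9] A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, 1995.

[10] L. Schewe, M. Schmidt and J. Thürauf, Structural properties of feasible bookings in the European entry-exit gas market system, *4OR*, **18** (2020), 197–218.

[11] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.*, **26** (1978), 305–321.

[12] B. Zhang and D. Tse, Geometry of injection regions of power networks, *IEEE Trans. Power Syst.*, **28** (2013), 788–797.
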